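# Mobile Byzantine Faults Cost Polynomially More than Fixed Ones: Tight Rates for Private Non-Convex Optimization with One-Bit Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning has to cope with limited bandwidth, privacy requirements and faulty clients at the same time. We determine the best accuracy for smooth non-convex objectives when the faults are *mobile*: in every round, an adaptive adversary picks a new fraction $\delta$ of the clients. Let $\epsilon$ be a client's local privacy budget for the whole run, and let $\kappa=\delta/\epsilon$. For large populations in high dimension, the optimal gradient norm is $\Theta(\kappa^{2/3})$ if every local objective is smooth, and $\Theta(\kappa^{1/2})$ if only their average is. If the faulty set is fixed, or moves without knowing who will participate, then $O(\kappa)$ is achievable.

The lower bound allows any number of rounds, messages of any length, and clients that compute arbitrarily on their entire objectives. It does not assume that privacy is accounted for by composition. The matching algorithm uses stateless clients and the one-bit compressor $\beta$-StoSign of Xiang and Su.

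## 1 Introduction

In federated learning, a parameter server (PS) trains a model on data that stays with many clients. Messages should be short and reveal little about that data, and some may be forged. Sign-based methods [17] address all three concerns. Xiang and Su [1] showed that the randomized sign compressor $\beta$-StoSign is differentially private and tolerates Byzantine faults on heterogeneous non-convex problems.

Their fault model has two distinctive features. The faults are *mobile* [8], so the faulty set may change in every round. Also, the adversary is *static* or *adaptive*, according to whether it knows who participates in a round. In [1], mobility adds nothing to the error bound, and adaptivity adds only the inverse of the participation rate. However, privacy is measured there one round at a time, and there is no lower bound. What mobility costs under a fixed total privacy budget is left open.

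Existing lower bounds do not settle this question.

- Cheu, Smith and Ullman [2] showed that corrupting a fraction $\delta$ of the clients shifts a locally private mean by order $\delta/\epsilon$.
- Allouah et al. [3] reduced from mean estimation to obtain a trade-off for strongly convex losses and a fixed faulty set. For non-convex losses they gave an upper bound.
- Later work weakens the assumptions needed for convergence [4] and treats empirical risk minimization with user-level privacy [5]. The lower bounds in [6] explicitly leave out adversaries that adapt across rounds.
- Changing Byzantine identities have been studied without privacy in [7].

**Contributions.** Let $\kappa=\delta/\epsilon$, and let $\ell\in[1,\infty]$ be the smoothness of the local objectives relative to that of their average. We prove that the optimal error against an adaptive mobile adversary is, up to universal constants,

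$$\alpha_*:=\min\{\kappa^{1/2},\ \ell^{1/3}\kappa^{2/3}\}.$$

- No private protocol does better than $\alpha_*$ (Theorem 3). This holds for any number of rounds, even with a number of clients exponential in $\kappa d$, where $d$ is the dimension.
- The compressor of [1] attains $\alpha_*$, given a different aggregation rule and update schedule (Theorem 1).
- Against a static adversary, and in particular against a fixed faulty set, the error is $O(\kappa)$ (Theorem 2). To our knowledge, this is the first polynomial separation between mobile and fixed faults in private optimization.

The exponent $1/2$ has a simple explanation. Reaching gradient norm $\alpha$ takes about $\alpha^{-2}$ successive gradient estimates. Against fixed faults, each estimate can use a fresh cohort of clients, who spend their whole budget on it. A mobile adversary follows the cohort. If all clients speak in every round instead, each can afford a signal of strength only $\epsilon\alpha$, and the adversary causes a bias of $\delta/(\epsilon\alpha)$. This bias equals $\alpha$ at $\alpha=\kappa^{1/2}$. The main work is to show that no protocol avoids this dilemma.

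Our hard objective borrows the chain of Carmon et al. [9] and the idea of Arjevani et al. [10] of confining large noise to one link. Those bounds concern gradient oracles, whereas our clients see their whole functions. We therefore hide the chain in random tables indexed by a sphere packing, in the spirit of Feldman [11]. Pointer chasing was used in local privacy, without faults, by Joseph, Mao and Roth [12]. The main new element is an attack that makes each link cost a fixed share of the *entire population's* privacy budget.

## 2 Problem Setup

The PS and $M$ clients seek a point at which
$$F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad w\in\mathbb R^d,$$
has a small gradient. Client $m$ knows $F_m$. Norms are Euclidean, and $c,C$ denote positive universal constants.

1) *Protocols.* A protocol has finitely many rounds. In each round the PS posts an announcement, which is a randomized function of the transcript. Each client $m$ then uses fresh coins to send a message with law $Q_m(\cdot\mid F_m,h)$, where $h$ is the transcript recorded so far. At the end the PS posts $\hat w$.

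Silence counts as a message, so client sampling and random unavailability are special cases. In the lower bound we take message sets to be countable, to avoid measure theory.

2) *Mobile Byzantine attacks.* In each round, an adversary who knows all the objectives replaces the messages of at most $\tau=\delta M$ clients. A *static* adversary selects these clients before the round's announcement. An *adaptive* adversary selects them after seeing the announcement and the messages. Either may select different clients in the next round. The objectives are never altered.

Clients with private memory fit this model provided that a fault can overwrite the memory, as is usual for mobile faults. Take $Q_m$ to be the conditional law of the next message given $F_m$ and $h$. Whenever the adversary replaces a message, it also resamples the memory from its conditional law given the new record.

3) *Differential privacy.* We use zero-concentrated differential privacy [16] over the whole run. Since a client may have been faulty earlier, we require it from every starting point. Let $D_\omega$ denote the Rényi divergence of order $\omega$.

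**Definition 1.** Fix a client $m$, a partial transcript $h$, strategies for the PS and the other clients, and two admissible local objectives $f,f'$. Let $P,P'$ be the laws of the rest of the transcript when $m$ follows the protocol with $f$ and $f'$, respectively. A protocol is *$\epsilon$-private* if, for all such choices, $D_\omega(P\|P')\le\omega\epsilon^2/2$ for all $\omega>1$.

This includes protocols whose per-round budgets compose to $\epsilon^2/2$. It also includes every protocol whose whole transcript is purely $(\epsilon/2)$-locally private, whether or not this follows by composition. Indeed, the log-likelihood ratio of any continuation is then at most $\epsilon$ in absolute value, and by [16],

$$|\log(dP/dP')|\le x\quad\Longrightarrow\quad D_\omega(P\|P')\le\omega x^2/2.\tag{1}$$

## 3 Algorithms

**Directional voting.** Algorithm 1 estimates an average of vectors of norm at most $R$. Its client step is $\beta$-StoSign with $B=R$ and $B+\beta=R/\gamma$. The PS counts votes in every direction, rather than only along the coordinates, and returns a minimum-distance estimate in the sense of Yatracos [15].

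Set $\operatorname{sign}(0)=0$, and let $\chi(u)=\mathbb E[\xi\operatorname{sign}\langle u,\xi\rangle]$ for $\xi$ uniform on $\{\pm1\}^d$.

> **Algorithm 1:** $\mathrm{Vote}((v_m)_m;R,\gamma)$, for $0<\gamma\le1/2$.
>
> 1. Client $m$ scales $v_m$ down to norm $R$ if necessary. It sends $Y_m\in\{\pm1\}^d$ with independent coordinates and $\mathbb P(Y_{mi}=1)=\frac12(1+\gamma v_{mi}/R)$.
> 2. The PS returns $R\hat a/\gamma$, where, for the vectors received,
> $$\hat a\in\arg\min_{a}\max_{u}\Big|\frac1M\sum_m\operatorname{sign}\langle u,Y_m\rangle-\langle a,\chi(u)\rangle\Big|.$$

**Dyadic-StoSign.** Algorithm 2 is normalized gradient descent with gradient differences [14] arranged in a binary tree, as in the private method of Arora et al. [13]. Adversarial errors add up linearly, so the privacy budget is divided geometrically among the levels of the tree.

> **Algorithm 2:** Dyadic-StoSign, with step length $\alpha\le1$ a power of two.
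>
> Let $T=\alpha^{-2}$. Let $J$ be the largest integer with $2^J\le\max\{1,1/(\ell\alpha)\}$, and let $E=T/2^J$. Start at $w_0=0$. For $k=0,\dots,T-1$:
>
> 1. Let $i$ be the largest integer at most $J$ such that $2^i$ divides $k$. Set $R_i=2^{i-J}$ and $\gamma_i=\frac\epsilon8E^{-1/2}R_i^{3/4}$.
> 2. If $i=J$, set $g_k=\mathrm{Vote}((\nabla F_m(w_k))_m;1,\gamma_J)$. Otherwise, with $k'=k-2^i$, set
> $$g_k=g_{k'}+\mathrm{Vote}\big((\nabla F_m(w_k)-\nabla F_m(w_{k'}))_m;R_i,\gamma_i\big).$$
> 3. If $\|g_k\|\le3\alpha$, output $w_k$. Otherwise set $w_{k+1}=w_k-\alpha g_k/\|g_k\|$.
>
> If the loop ends without an output, output $w_T$.

## 4 Main Results

We normalize the gradient bound, the smoothness of $F$ and the initial gap to one.

**Assumption 1 (Lower bound).** $F(0)-\inf F\le1$.

**Assumption 2 (Smoothness).** $\nabla F$ is $1$-Lipschitz.

**Assumption 3 (Admissible local objectives).** For every $m$, $\|\nabla F_m\|\le1$ everywhere and $\nabla F_m$ is $\ell$-Lipschitz. The value $\ell=\infty$ imposes no local smoothness.

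Throughout, $0<\epsilon\le1$ and $0<\kappa\le\kappa_0$, where $\kappa_0$ is a small universal constant. In particular $\delta\le\kappa_0$. All proofs are in Appendix B.

### 4.1 Upper Bounds

**Lemma 1.** For any two inputs, the laws of a client's message in Algorithm 1 satisfy $D_\omega\le8\omega\gamma^2$. Suppose that $\|v_m\|\le R$ for all $m$, and that $M\ge C\delta^{-2}(d+\log(1/\eta))$. Then, against any adaptive adversary, with probability at least $1-\eta$ the output is within $R(9\delta/\gamma+3\gamma^2)$ of $\frac1M\sum_mv_m$.

**Theorem 1 (Adaptive adversary).** Suppose Assumptions 1–3 hold and $M\ge C\delta^{-2}(d+\log(1/\delta))$. Run Algorithm 2 with $\alpha\in[100\alpha_*,200\alpha_*)$. It is $\epsilon$-private, and against any adaptive adversary, $\|\nabla F(\hat w)\|\le800\alpha_*$ with probability at least $0.9$.

**Theorem 2 (Static adversary).** Suppose Assumptions 1–3 hold and $M\ge Cd\delta^{-7}$. There is an $\epsilon$-private protocol with single-bit messages such that, against any static adversary, $\|\nabla F(\hat w)\|\le C\kappa$ with probability at least $0.9$.

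Theorem 2 is the baseline for the separation. It applies one-bit private mean estimation, of the kind studied in [2], to fresh cohorts. We have not optimized its condition on $M$.

### 4.2 Lower Bound

**Theorem 3.** Let $M\ge\delta^{-3}$ and $d\ge C\kappa^{-1}\log M$. For every $\epsilon$-private protocol, there are objectives satisfying Assumptions 1–3 and an adaptive adversary such that
$$\mathbb P\big(\|\nabla F(\hat w)\|\ge c\,\alpha_*\big)\ge0.8 .$$

Together with Theorem 1, this gives the optimal rate.

**Corollary 1.** If $M\ge\delta^{-3}$ and $C\kappa^{-1}\log M\le d\le c\delta^2M$, then the optimal error against an adaptive adversary is $\Theta(\alpha_*)$. It is $\Theta(\kappa^{2/3})$ for $\ell=1$ and $\Theta(\kappa^{1/2})$ for $\ell=\infty$.

Theorem 3 rests on the following discrete problem.

**Definition 2 (Hidden path).** Let $V$ be a set of size $N$. Fix $u_1\in V$, and draw $u_2,\dots,u_K$ independently and uniformly from $V$.

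Split the clients into groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ with sizes in $[M/4,M/2]$, and put $\mathcal G_j=\mathcal G_{j-2}$ for $j\ge3$. For $1\le j<K$, let $S_j$ contain each member of $\mathcal G_j$ independently with probability $\theta$.

Client $m$ holds a table $Z_m$. All entries are independent and uniform, except for the following *planted* entries.

- A client in $\mathcal G_0$ holds signs $s_{j,v}\in\{\pm1\}$ for $j\le K$ and $v\in V$. The entry $s_{j,u_j}$ is planted with the value $1$.
- A client in $\mathcal G_j$, for $1\le j<K$, holds pointers $p_{j,v}\in V$ for $v\in V$. If the client is in $S_j$, the entry $p_{j,u_j}$ is planted with the value $u_{j+1}$.

The PS must guess $u_K$.

**Proposition 1.** Let $M\ge\delta^{-3}$, $N\ge M^{28}$, $\delta\le\theta\le1/2$, and $C(1+\theta^2/\kappa^2)\le K\le\theta^{-2}$. For every protocol that is $\epsilon$-private with respect to the tables, some adaptive adversary makes the guess wrong with probability at least $0.9$.

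Informally, once $u_j$ is known, the next link can be learned only from the clients in $S_j$. The adversary erases their signal for as long as it can afford to. Since the PS cannot identify these clients, it can overwhelm the adversary only by making a typical client spend about $(\delta/\theta)^2$ of its budget $\epsilon^2/2$. The adversary then moves on to $S_{j+1}$.

**Remark 1.** (1) For accuracy $\alpha$, one can tolerate order $M\epsilon\alpha$ static faults. The tolerable number of adaptive mobile faults is of order $M\epsilon\alpha^{3/2}$ for $\ell=1$, and $M\epsilon\alpha^2$ for $\ell=\infty$.

(2) Privacy is essential to the separation. Without it, averaging gradients clipped to norm one gives error $O(\delta)$ against either adversary.

(3) The lower bound uses an adversary that sees the current messages and can overwrite the memory of the clients it occupies. It does not cover tamper-proof client memory, or privacy obtained through cryptography.

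(4) We do not claim that Step 2 of Algorithm 1 runs in polynomial time. Remark 2 gives an efficient variant that loses a logarithmic factor.

## References

[1] M. Xiang and L. Su. Distributed non-convex optimization with one-bit compressors on heterogeneous data: Efficient and resilient algorithms. arXiv:2210.00665.

[2] A. Cheu, A. Smith and J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.

[3] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023.

[4] R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik and E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472.

[5] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898.

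[6] Machine-checked lower bounds for private and Byzantine-robust aggregation. arXiv:2612.45690.

[7] R. Dorfman, N. Yehya and K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.

[8] R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. *PODC*, 1991.

[9] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[10] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[12] M. Joseph, J. Mao and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[13] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

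[14] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[15] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[17] J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

## Appendix A. Comparison with [1]

Take full participation and unit gradient bound. Splitting a total budget $\epsilon$ over $T$ rounds by the composition rule used in [1] requires $\beta\asymp dT/\epsilon$. The $\ell_1$ error bound of [1] then contains the terms $\sqrt{d/T}+d^2T\kappa$, whose sum is at least $d\kappa^{1/3}$.

| | [1] | This paper |
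|---|---|---|
| Privacy | Pure, composed over rounds | Concentrated, over the whole run |
| Error, static adversary | Order $d\kappa^{1/3}$, in $\ell_1$ | $O(\kappa)$, in $\ell_2$ |
| Error, adaptive adversary | Order $d\kappa^{1/3}$, in $\ell_1$ | $\Theta(\alpha_*)$, in $\ell_2$ |
| Lower bound | None | All protocols, under pure or concentrated privacy |

## Appendix B. Proofs

### B.1 Upper Bounds

**Proof of Lemma 1.** Let $a,a'$ be the means of the message under two inputs. Both have norm at most $\gamma\le1/2$. The log-likelihood ratio of coordinate $i$ is therefore at most $2|a_i-a_i'|$ in absolute value. By (1) and independence, $D_\omega\le2\omega\|a-a'\|^2\le8\omega\gamma^2$.

For accuracy, put $a_m=\gamma v_m/R$. Relative to the uniform law, an honest message has density $\prod_i(1+a_{mi}\xi_i)$. Since $\operatorname{sign}\langle u,\cdot\rangle$ is odd, it is orthogonal to the terms of degree zero and two in this product. The terms of degree at least three have squared $L^2$ norm at most $\sum_{k\ge3}\gamma^{2k}/k!\le\gamma^6$. Hence
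$$\big|\mathbb E\operatorname{sign}\langle u,Y_m\rangle-\langle a_m,\chi(u)\rangle\big|\le\gamma^3 .$$

Halfspaces through the origin have VC dimension at most $d$. By the VC inequality for independent observations, with probability $1-\eta$ the honest vote averages are within $C\sqrt{(d+\log(1/\eta))/M}\le\delta$ of their means, uniformly in $u$. The adversary changes each average by at most $2\delta$.

So $\bar a=\frac1M\sum_m a_m$ has objective value at most $3\delta+\gamma^3$ in Step 2, and so does $\hat a$. Taking $u=\hat a-\bar a$, Khintchine's inequality gives
$$\|u\|/\sqrt2\le\mathbb E|\langle u,\xi\rangle|=\langle u,\chi(u)\rangle\le6\delta+2\gamma^3 .$$
Multiplying by $\sqrt2R/\gamma$ completes the proof. ∎

**Proof of Theorem 1.** At most $E/R_i$ rounds have level $i$. The sum of $\gamma^2$ over all rounds is thus at most $\frac{\epsilon^2}{64}\sum_iR_i^{1/2}\le\epsilon^2/16$. Rényi bounds add under adaptive composition [16], so Lemma 1 gives $\epsilon$-privacy.

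At a level $i<J$, the gradient differences have norm at most $\ell\alpha2^i\le R_i$. Since $T\le\delta^{-2}$, with probability $0.9$ the accuracy bound of Lemma 1 holds in all rounds. Each $g_k$ is a telescoping sum of estimates from distinct levels, so
$$\|g_k-\nabla F(w_k)\|\le\sum_{i=0}^JR_i\Big(\frac{9\delta}{\gamma_i}+3\gamma_i^2\Big)\le460\,\kappa\sqrt E+\frac1{10E}.$$

We have $1/\alpha\le E\le2\alpha^{-2}\min\{1,\ell\alpha\}$. As $\alpha\ge100\alpha_*$,
$$\kappa^2E/\alpha^2\le2\min\{\kappa^2/\alpha^4,\ \ell\kappa^2/\alpha^3\}\le2\cdot10^{-6}.$$
The estimation error is therefore at most $\alpha$.

A step with $\|g_k\|>3\alpha$ lowers $F$ by at least $2\alpha^2-\alpha^2/2>\alpha^2$. By Assumption 1, this cannot happen $T$ times. So the algorithm stops in Step 3, at a point with gradient norm at most $4\alpha$. ∎

**Proof of Theorem 2.** Use Step 3 of Algorithm 2 with $\alpha=C\kappa$ and $T=\lceil\alpha^{-2}\rceil\le\delta^{-2}$. It suffices to estimate each gradient to within $\alpha$.

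In each round, the PS announces a uniformly random cohort of $n=\lfloor\delta M/T\rfloor$ clients and independent vectors $\xi_m\sim N(0,I_d)$. Let $v_m=\nabla F_m(w_k)$. A client called for the first time sends a sign $Y_m$ with mean $\frac\epsilon4\|v_m\|\operatorname{sign}\langle\xi_m,v_m\rangle$. A client called before sends a fair sign. By (1), this is $\epsilon$-private. The estimate is
$$g_k=\frac{4\sqrt{\pi/2}}{\epsilon n}\sum_{m\in\text{cohort}}Y_m\xi_m .$$

Without faults, its bias is at most $nT/M\le\delta$, and its variance is at most $Cd/(\epsilon^2n)$. By Chebyshev's inequality and the bound on $M$, its error exceeds $2\kappa$ with probability at most $1/(20T)$.

The faulty set is chosen before the cohort and the vectors $\xi_m$. So, except with probability $2e^{-c\delta n}\le1/(20T)$, at most $2\delta n$ cohort members are faulty, and the Gaussian matrix of their vectors has operator norm at most $4\sqrt{\delta n}$. These members then change $g_k$ by $O(\delta/\epsilon)$. A union bound over the rounds completes the proof. ∎

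**Remark 2.** This single-bit mechanism can replace Algorithm 1, with all clients participating and $\gamma/R$ in place of $\epsilon/4$. By a union bound over faulty sets, with high probability all the relevant operator norms are at most $\sqrt d+C\sqrt{\tau\log(1/\delta)}$. For $M\ge d\cdot\mathrm{poly}(1/\delta)$, this gives a polynomial-time version of Theorem 1 with $\kappa$ replaced by $C\kappa\sqrt{\log(1/\delta)}$.

### B.2 The Hidden Path Problem

This subsection proves Proposition 1. We write $\pi(g)$ for the expectation of $g$ under $\pi$, and set
$$\rho=\frac{\epsilon^2}2,\qquad b=\frac{\delta^2}{2000\,\theta^2},\qquad\zeta=N^{-1/4},\qquad\eta=2MK^3\zeta .$$
Since $K\le\delta^{-2}\le M$, we have $\eta\le2M^{-3}$.

Let $\mathcal I_j=(u_1,\dots,u_j,S_1,\dots,S_{j-1})$. Let $P_j^m$ be the law of client $m$'s table when only the entries determined by $\mathcal I_j$ are planted. These are the signs at levels $i\le j$ and the pointers at levels $i<j$. Given $\mathcal I_K$, the true tables are independent with laws $P_K^m$.

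#### B.2.1 The remaining privacy budget

Fix a reference table $z_0$ for each client $m$, and let
$$k_m(z,h)=\mathrm{KL}\big(Q_m(\cdot\mid z,h)\,\big\|\,Q_m(\cdot\mid z_0,h)\big).$$
Suppose the client follows the protocol with table $z$, starting at $h$. Let $\Pi_m(z,h)$ be the supremum, over the strategies of the other parties, of the expected sum of $k_m$ over the remaining rounds. After the last round, set $\Pi_m=k_m=0$.

The chain rule and Definition 1 with $\omega\downarrow1$ give $0\le\Pi_m\le\rho$. In particular, the support of $Q_m(\cdot\mid z,h)$ does not depend on $z$. If the client's message at $h$ is honest, and $h'$ is the transcript at its next turn, then

$$k_m(z,h)+\mathbb E\,\Pi_m(z,h')\le\Pi_m(z,h).\tag{2}$$

#### B.2.2 The attack

We first ignore the limit of $\tau$ faults per round. Lemma 5 will show that the attack respects it with high probability.

The attack has phases $j=1,\dots,K-1$. A phase consists of zero or more *censored* rounds followed by one *open* round, which *completes* it. In a censored round, the clients in $S_j$ are censored as described below. In an open round, and after the last phase, nobody is corrupted. If the protocol ends during a phase, all later phases are empty and incomplete.

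Fix a phase $j$. Number the remaining rounds $t=1,\dots,t_{\max}$. Let $h_t$ be the transcript just before the messages of round $t$, and let $h_{t_{\max}+1}$ be the full transcript.

Let $\pi_0^m$ be proportional to $P_j^m$ times the likelihood of all earlier uncensored messages of client $m$. Let $\pi_t^m$ be the Bayes update of $\pi_0^m$ on all of that client's recorded messages in rounds $1,\dots,t$. Define
$$q_t^m=\sum_z\pi_{t-1}^m(z)\,Q_m(\cdot\mid z,h_t),\qquad D_t^m(z)=\mathrm{TV}\big(Q_m(\cdot\mid z,h_t),\,q_t^m\big).$$
These quantities depend only on $\mathcal I_j$ and the transcript.

To censor client $m$, the adversary maximally couples its honest message with a sample from $q_t^m$, independently across clients. It substitutes the sample if the two differ. The recorded message thus has law $q_t^m$ whatever the table is, and a fault is used with probability $D_t^m(Z_m)$.

It remains to say when the phase ends. Put $X_0^m=0$ and
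$$X_t^m(z)=\begin{cases}1,&\text{if }\pi_s^m(z)<\pi_0^m(z)/2\text{ for some }s<t,\\ \min\{1,\sum_{s\le t}D_s^m(z)^2\},&\text{otherwise.}\end{cases}$$
This is nondecreasing in $t$ and is known at $h_t$.

For $v\in V$, let $\lambda_v=N\mathbf 1\{p_{j,u_j}=v\}$. This is a function of the table, and its average over $v$ is one. Put
$$\bar X_t(v)=\frac1M\sum_{m\in\mathcal G_j}\pi_0^m(\lambda_vX_t^m),\qquad\bar X_t=\frac1N\sum_v\bar X_t(v).$$
The open round $t^\circ$ is the first round with
$$\bar X_t>b\quad\text{or}\quad\bar X_t(u_{j+1})>2b .$$
If there is no such round, set $t^\circ=t_{\max}+1$. We abbreviate $\lambda=\lambda_{u_{j+1}}$.

#### B.2.3 Later links stay hidden

**Lemma 2.** Let $P$ be a product law on tables whose entries at certain levels are uniform. At each of these levels, choose an independent uniform address in $V$. Plant at these addresses either a single sign with value $1$, or any number of pointers with independent uniform values. Let $\Lambda$ be the density of the planted law relative to $P$. Then, for every fixed law $\pi$ and fixed function $X$ with values in $[0,1]$,
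$$\mathbb E\,|\pi(\Lambda X)-\pi(X)|\le\sqrt{2(\mathrm{KL}(\pi\|P)+1)/N}.$$

*Proof.* We may assume $\pi(X)>0$. Let $\nu=X\pi/\pi(X)$. Using $x\log x\ge-1/e$,
$$\pi(X)\,\mathrm{KL}(\nu\|P)=\pi\Big(X\log\frac\pi P\Big)+\pi(X\log X)-\pi(X)\log\pi(X)\le\mathrm{KL}(\pi\|P)+\frac2e .$$

Identify $V$ with $\mathbb Z_N$. Shifting all the addresses by the same amount produces $N$ disjoint tuples of entries. Relative entropy with respect to a product law is superadditive. Hence the marginal of $\nu$ on the chosen tuple has expected divergence at most $\mathrm{KL}(\nu\|P)/N$ from the uniform law.

In both cases of the lemma, the average of $|\nu(\Lambda)-1|$ over the planted values is the $L^1$ distance of this marginal from the uniform law. Apply Pinsker's and Jensen's inequalities, and multiply by $\pi(X)\le1$. ∎

Define an experiment $\mathbb H_j$ as follows. Draw $\mathcal I_K$, and draw the tables from the laws $P_j^m$. Run the attack in the phases before $j$, and corrupt nobody afterwards. Then $\mathbb H_K$ is the true experiment.

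Under $\mathbb H_j$, the run is independent of the part of $\mathcal I_K$ outside $\mathcal I_j$. We define the phase-$j$ quantities for all $t\le t_{\max}$, as if that phase never ended.

The likelihood of a transcript factors over the clients, and censored messages contribute factors that do not depend on the tables. So under $\mathbb H_j$, given $\mathcal I_j$ and $h_{t+1}$, the tables are independent with laws $\pi_t^m$. In particular, $(\pi_t^m)_t$ is a martingale. Moreover,

$$\mathbb E_{\mathbb H_j}\mathrm{KL}(\pi_t^m\|P_j^m)\le K\rho\qquad\text{for }t\in\{0,t_{\max}\}.\tag{3}$$

To see this, note that the left side is the mutual information between $Z_m$ and the transcript, given $\mathcal I_j$. Only uncensored messages of client $m$ contribute, each at most the expectation of $k_m$. They form at most $K$ stretches of consecutive rounds, and by (2) each stretch contributes at most $\rho$.

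For phase $j$, let $W_j=(\mathcal I_K,h_{t^\circ})$. Let $\mathcal E_j$ be the event that $|\pi_0^m(\lambda)-1|\le\zeta$ for all $m\in\mathcal G_j$.

**Lemma 3.** We have $\mathbb H_j(\mathcal E_j^c)\le\eta$. The laws of $W_j$ under $\mathbb H_j,\dots,\mathbb H_K$ are pairwise within total variation distance $\eta$.

*Proof.* Let $e_j$ be the distance between the laws of $W_j$ under $\mathbb H_j$ and $\mathbb H_{j+1}$, and put $e_0=0$. The density of the second law relative to the first is

$$\prod_{m\in\mathcal G_0}\pi^m_{t^\circ-1}(1+s_{j+1,u_{j+1}})\ \prod_{m\in S_j}\pi_0^m(\lambda).\tag{4}$$

Indeed, $P_{j+1}^m/P_j^m$ equals $1+s_{j+1,u_{j+1}}$ on $\mathcal G_0$, equals $\lambda$ on $S_j$, and equals one elsewhere. For $m\in S_j$, the messages of phase $j$ contribute the same factors $q_t^m$ in both experiments.

*Clients in $\mathcal G_0$.* For each fixed $v$, the process $\pi_t^m(s_{j+1,v})$ is a martingale under $\mathbb H_j$, and $u_{j+1}$ is independent of the run. Apply Doob's inequality for each $v$, then Lemma 2 with $X=1$, and then (3). The client's factor in (4) differs from one by more than $\zeta$ with probability at most
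$$\zeta^{-1}\sqrt{(K+2)/N}\le K\zeta .$$

*Clients in $\mathcal G_j$.* If $j=1$, then $\pi_0^m(\lambda)=1$. If $j\ge2$, then $m\notin\mathcal G_0\cup\mathcal G_{j-1}$. Hence $P_j^m=P_{j-1}^m$, and $\pi_0^m$ is the client's phase-$(j-1)$ posterior at the end of that phase.

Under $\mathbb H_{j-1}$, both the address $u_j$ and the value $u_{j+1}$ are independent of the run. The preceding argument therefore bounds the probability of $|\pi_0^m(\lambda)-1|>\zeta$ by $K\zeta$ in that experiment.

The event $\mathcal E_j$ is determined by $W_{j-1}$ and the messages of $\mathcal G_j$ in the open round of phase $j-1$. Given $W_{j-1}$, those messages have the same law under $\mathbb H_{j-1}$ and $\mathbb H_j$. Thus
$$\mathbb H_j(\mathcal E_j^c)\le e_{j-1}+|\mathcal G_j|K\zeta .$$

Outside these exceptional events, (4) is at least $1-M\zeta$. So $e_j\le e_{j-1}+2MK\zeta$, and therefore $e_j\le2MKj\zeta$. Finally, $W_j$ is a function of $W_i$ for $i\ge j$. The triangle inequality completes the proof. ∎

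#### B.2.4 Few phases are completed

**Lemma 4.** Under $\mathbb H_K$, the expected number of completed phases is at most $256\rho/b+1$.

*Proof.* Fix $j$ and work under $\mathbb H_j$. Let $t^*$ be the first $t$ with $\bar X_t>b$, or $t_{\max}$ if there is none. It does not depend on $u_{j+1}$, and $t^\circ\le t^*+1$. Define
$$\iota_t^m=\sum_z\pi_{t-1}^m(z)\,\mathrm{KL}\big(Q_m(\cdot\mid z,h_t)\,\|\,q_t^m\big),$$
$$I^m=\mathbb E\sum_{t\le t^*}\iota_t^m=\mathbb E\,\mathrm{KL}(\pi^m_{t^*}\|\pi_0^m),\qquad I_j=\frac1M\sum_{m\in\mathcal G_j}I^m .$$

*Step 1: completing a phase costs information.* Let $\varphi(x)=x\log x-x+1$. For each $z$ in the support of $\pi_0^m$, the process $\varphi(\pi_t^m(z)/\pi_0^m(z))$ is a nonnegative submartingale. Also, $\varphi>1/7$ on $[0,1/2]$. By Doob's inequality, the first case in the definition of $X$ contributes at most $7I^m$ to $\mathbb E\,\pi_0^m(X^m_{t^*})$.

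In the second case, $\pi_0^m(z)\le2\pi_{t-1}^m(z)$ for all $t\le t^*$. By Pinsker's inequality, this case contributes at most $I^m$. Hence $\mathbb E\bar X_{t^*}\le8I_j$.

Now condition on the run and apply Markov's inequality over $u_{j+1}$. The phase is completed with probability at most $\bar X_{t^*}/b$. Since $\bar X_t\le b$ for $t<t^*$, an open round occurs before $t^*$ with probability at most $1/2$. So

$$\mathbb H_j(\text{phase }j\text{ is completed})\le8I_j/b,\qquad\mathbb H_j(t^\circ\ge t^*\mid\text{run})\ge1/2.\tag{5}$$

*Step 2: the information is paid for by the budget.* Censoring moves a client's transcript away from its honest law, and this can raise its remaining budget. We show that the effect is small.

Write $\Pi_t^m=\Pi_m(\cdot,h_t)$ and $k_t^m=k_m(\cdot,h_t)$, and define
$$\Phi_j=\frac1M\sum_{m\notin\mathcal G_0}\mathbb E_{\mathbb H_j}\,\pi_0^m(\Pi_1^m)\in[0,\rho].$$
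Define $\Phi_K$ in the same way at the end of phase $K-1$.

To bound $\Phi_{j+1}$, condition on $W_j$ under $\mathbb H_{j+1}$. The table of a client outside $\mathcal G_0\cup S_j$ has law $\pi^m_{t^\circ-1}$. The table of a client in $S_j$ has law $\lambda\pi_0^m/\pi_0^m(\lambda)$. The open round is honest, so by (2) their conditional contributions are at most
$$\pi^m_{t^\circ-1}(\Pi^m_{t^\circ}-k^m_{t^\circ})\qquad\text{and}\qquad\pi_0^m(\lambda\Pi^m_{t^\circ})/\pi_0^m(\lambda),$$
respectively. Both are functions of $W_j$ with values in $[0,\rho]$. By Lemma 3, we may take their expectations under $\mathbb H_j$ and drop the denominator, at a total cost of $3\eta\rho$.

Under $\mathbb H_j$, Bayes' rule and (2) show that, for each $z$,

$$\pi_{t-1}^m(z)\Pi_t^m(z)+\sum_{s<t}\pi_{s-1}^m(z)k_s^m(z)\tag{6}$$

is a supermartingale with respect to $(h_t)$. For fixed $u_{j+1}$, the index $t^\circ$ is a stopping time. Also $\pi_{t-1}^m(k_t^m)\ge\iota_t^m$, because the mixture $q_t^m$ minimizes the average divergence. Optional stopping and (5) give
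$$\mathbb E\,\pi^m_{t^\circ-1}(\Pi^m_{t^\circ}-k^m_{t^\circ})\le\mathbb E\,\pi_0^m(\Pi_1^m)-I^m/2 .$$

For a client in $S_j$,
$$\mathbb E\,\pi_0^m(\lambda\Pi^m_{t^\circ})\le\mathbb E\,\pi^m_{t^\circ-1}(\lambda\Pi^m_{t^\circ})+\rho\,\mathbb E\sum_z\lambda(z)\,|\pi^m_{t^\circ-1}(z)-\pi_0^m(z)| .$$
By (6), the first term on the right is at most $\mathbb E\,\pi_0^m(\lambda\Pi_1^m)$. In the second term, each absolute value is a submartingale, so we may replace $t^\circ-1$ by $t^*$.

After these replacements only $\lambda$ depends on $u_{j+1}$, and it averages to one. Pinsker's inequality yields
$$\mathbb E\,\pi_0^m(\lambda\Pi^m_{t^\circ})\le\mathbb E\,\pi_0^m(\Pi_1^m)+\rho\sqrt{2I^m}.$$

Under $\mathbb H_j$, the set $S_j$ is independent of the run and of $u_{j+1}$. Combining the two cases and using $\theta\le1/2$,
$$\begin{aligned}\Phi_{j+1}&\le\Phi_j-\frac{1-\theta}2I_j+\theta\rho\sqrt{2I_j}+3\eta\rho\\&\le\Phi_j-\frac{I_j}8+4\theta^2\rho^2+3\eta\rho .\end{aligned}$$

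Sum over $j$, using $K\theta^2\le1$, $\rho\le1/2$ and $3K\eta\le1$. This gives $\sum_jI_j\le32\rho$. Completion of phase $j$ is determined by $W_j$, so the claim follows from (5) and Lemma 3. ∎

#### B.2.5 The attack is affordable

**Lemma 5.** Under $\mathbb H_K$, with probability at least $0.99$, no round has more than $\tau$ substitutions.

*Proof.* Fix $j$. Call a censored round $t$ *tame* if
$$|S_j|\le\theta M\qquad\text{and}\qquad\sum_{m\in S_j}X_t^m(Z_m)\le\frac{\tau^2}{100\,\theta M}.$$

*Step 1: with high probability, all censored rounds are tame.* By monotonicity it suffices to consider $X^m=X^m_{t^\circ-1}$. For $m\in S_j$, let
$$\nu^m=\lambda\pi_0^m/\pi_0^m(\lambda),\qquad\Lambda^m=dP_K^m/dP_{j+1}^m .$$
Under $\mathbb H_K$, given $W_j$, the tables of these clients are independent with laws proportional to $\Lambda^m\nu^m$. The conditional mean of $\sum_{m\in S_j}X^m(Z_m)$ is therefore
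$$\Sigma=\sum_{m\in S_j}\frac{\nu^m(\Lambda^mX^m)}{\nu^m(\Lambda^m)} .$$
This is a function of $W_j$, so by Lemma 3 we may estimate it under $\mathbb H_j$.

In that experiment, $\Lambda^m$ plants pointers only at levels among $j+2,j+4,\dots$. Their addresses and values are independent, uniform, and independent of $(\nu^m,X^m)$.

On $\mathcal E_j$ we have $1/N\le2\pi_0^m(p_{j,u_j}=u_{j+1})$. The chain rule and (3) thus give, conditionally on $m\in S_j$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}\mathrm{KL}(\nu^m\|P_{j+1}^m)\big]\le2K\rho\le K .$$

Apply Lemma 2 and Markov's inequality to the numerators and denominators in $\Sigma$. Except with probability $2\eta$, the event $\mathcal E_j$ holds and all of them are within $\zeta$ of $\nu^m(X^m)$ and $1$, respectively. In that case,
$$\Sigma\le\sum_{m\in S_j}\nu^m(X^m)+4M\zeta .$$

The event $\mathcal E_j$ does not depend on $S_j$. On it, the last sum has mean over $S_j$ at most $2\theta M\bar X_{t^\circ-1}(u_{j+1})\le4\theta Mb$. Note that $\theta Mb\ge c\delta^2M\ge cM^{1/3}$. A Chernoff bound over $S_j$ gives $\Sigma\le9\theta Mb$ and $|S_j|\le\theta M$.

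Returning to $\mathbb H_K$, a Chernoff bound over the tables gives
$$\sum_{m\in S_j}X^m(Z_m)\le18\theta Mb\le\frac{\tau^2}{100\,\theta M}.$$
The total failure probability in this step is at most $3\eta+3e^{-cM^{1/3}}$.

*Step 2: tame rounds rarely exceed the limit.* In a tame round, at most $\tau/100$ clients of $S_j$ have $X_t^m(Z_m)=1$, because $\tau\le\theta M$. Let $\mu_t$ be the sum of $D_t^m(Z_m)$ over the other clients of $S_j$. By Cauchy–Schwarz and the definition of $X$,
$$\sum_{t\text{ tame}}\mu_t^2\le\theta M\cdot\frac{\tau^2}{100\,\theta M}=\frac{\tau^2}{100}.$$

Given $\mathcal I_K$, the tables and the past, tameness is determined and the substitutions are independent. These other clients receive at least $\tau/2$ substitutions with probability at most $(2e\mu_t/\tau)^{\tau/2}$. Since $\tau\ge4$, the sum of these bounds over all tame rounds is at most $(4e^2/100)^{\tau/4}\le3^{-\tau/4}$.

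Finally, sum the failure probabilities over the at most $M$ phases. We have $\tau\ge M^{2/3}$ and $M\ge\kappa_0^{-3}$, so the total is below $0.01$ when $\kappa_0$ is small. ∎

**Proof of Proposition 1.** We have $\rho/b=1000\,\theta^2/\kappa^2$. By Lemma 4, Markov's inequality and the lower bound on $K$, all $K-1$ phases are completed with probability at most $0.05$.

Otherwise $W_{K-1}$ contains the full transcript, including the guess. Under $\mathbb H_{K-1}$, the guess is independent of $u_K$. By Lemma 3, the guess in the true experiment is correct with probability at most $0.05+1/N+\eta$.

Let the adversary abandon the attack if a round would need more than $\tau$ substitutions. By Lemma 5, this adds at most $0.01$ to the probability of a correct guess. ∎

### B.3 From Paths to Objectives

Let $n=\lceil224\log M\rceil$. Take $V$ to be a maximal set of unit vectors in $\mathbb R^n$ with $V=-V$ and pairwise distances at least one. Caps of Euclidean radius one around $V$ cover the sphere, and each has measure at most $e^{-n/8}$. Together with the usual volume bound, this gives $M^{28}\le N\le3^n$.

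Fix the following auxiliary functions.

- $\Gamma$ is $C^\infty$, equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has negative derivative on $(0,1)$.
- $a(x)=\Gamma(4\|x\|-1)$. The sets $\{x:a(x-v)>0\}$, for $v\in V$, are disjoint.
- $H(0)=0$ and $H'(y)=\max\{-1,\min\{1,y\}\}$.
- $\sigma$ is $C^\infty$, with $1\le\sigma\le7$ and $0\le\sigma'\le1$. Its derivative equals $1$ on $[-1,3]$ and $0$ outside $[-2,4]$.

Put $A=50\|\Gamma'\|_\infty^2+2$.

The variables are $(x_j,y_j)\in\mathbb R^n\times\mathbb R$ for $j=1,\dots,K$. The vector $x_j$ is meant to travel to $u_j$, and $y_j$ records that it has arrived. Define the gates
$$\Theta_j(y)=\Gamma(y_j-1)\ \Gamma\Big(\sum_{i<j}\Gamma(y_i-2)\Big).$$

For coefficients $s_{j,v}\in\mathbb R$ and $p_{j,v}\in\mathbb R^n$, let $\phi_1=25-\|x_1-u_1\|^2$, and for $j\ge2$ let
$$\phi_j=\sum_{v\in V}a(x_{j-1}-v)\big[s_{j-1,v}(24-\|x_j\|^2)+2\langle p_{j-1,v},x_j\rangle\big].$$
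Our family of objectives is

$$\begin{aligned}f_{s,p}={}&\sum_{j=1}^K\Big[AH(y_j)+H\big((\|x_j\|-2)_+\big)-2A\sigma(y_j)\sum_{v}s_{j,v}\,a(x_j-v)\Big]\\&-\sum_{j=1}^K\Theta_j(y)\,\Gamma(\|x_j\|-3)\,\phi_j .\end{aligned}\tag{7}$$

It is affine in $(s,p)$. Write $|s|=\max|s_{j,v}|$ and $|p|=\max\|p_{j,v}\|$. The *path coefficients* are
$$s^\star_{j,v}=\mathbf 1\{v=u_j\},\qquad p^\star_{j,v}=\mathbf 1\{v=u_j\}\,u_{j+1}.$$

**Lemma 6.** There are universal constants $c_0,C_0>0$ such that the following hold.

(a) $\|\nabla f_{0,0}\|\le C_0\sqrt K$, and $\|\nabla f_{s,p}-\nabla f_{s',p'}\|\le C_0(\sqrt K\,|s-s'|+|p-p'|)$.

(b) With $B=1+|s|+|p|$, the gradient $\nabla f_{s,p}$ is $C_0B$-Lipschitz, and $f_{s,p}(0)-\inf f_{s,p}\le C_0BK$.

(c) $\|\nabla f_{s^\star,p^\star}\|\ge c_0$ wherever $\|x_K-u_K\|\ge1/2$.

*Proof.* The first sum in (7) is separable over the blocks. In each block, at most one bump $a(x_j-v)$ is nonzero. The terms involving $H$ are nonnegative, vanish at the origin, and have bounded, Lipschitz gradients. So the first sum satisfies the bounds in (a) and (b).

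If $\Theta_i>0$, then $y_i<2$, and so $\Theta_j=0$ for every $j>i$. Thus at most one gate is nonzero at any point. Where a gate vanishes, so do all its derivatives.

Let $U=\sum_{i<j}\Gamma(y_i-2)$. Its Hessian is diagonal and bounded. Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. Hence $\|\nabla U\|^2\le CU\le C$ wherever $\Theta_j>0$.

Each gate therefore has gradient and Hessian bounded independently of $K$. The second sum in (7) consequently has value, gradient and Hessian bounded by $CB$. Its linear part in $(s,p)$ satisfies the same bounds with $C(|s|+|p|)$. This proves (a) and (b).

For (c), put $a_j=a(x_j-u_j)$ and $a_0=1$. For the path coefficients,
$$\phi_j=a_{j-1}\big(25-\|x_j-u_j\|^2\big),$$
which lies in $[0,25]$ when $\|x_j\|\le4$. We use two observations.

- The derivative of the second sum in (7) with respect to any $y_j$ is at most $25\|\Gamma'\|_\infty^2=A/2-1$ in absolute value.
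- When $x_j$ moves straight toward $u_j$, no term of (7) increases. Indeed, $a_j$ does not decrease, $\|x_j-u_j\|$ decreases, and $\|x_j\|$ decreases whenever it exceeds one.

Since $a_K=0$, there is a first index $j$ with $a_j<3/4$ or $y_j<3$. There are four cases.

1. *$a_j\ge3/4$, and hence $y_j<3$.* Then $AH'(y_j)-2A\sigma'(y_j)a_j\le-A/2$, so $\partial_{y_j}f\le-1$.

2. *$1/4\le a_j<3/4$.* Here $\|\nabla a(x_j-u_j)\|$ is at least a universal constant. Moving $x_j$ toward $u_j$ at unit speed lowers the term $-2A\sigma(y_j)a_j$ at a rate bounded below by a constant.

3. *$a_j<1/4$ and $y_j\ge1$.* Then $\partial_{y_j}f\ge A-A/2-(A/2-1)=1$.

4. *$a_j<1/4$ and $y_j<1$.* Here $\Theta_j=1$, $a_{j-1}\ge3/4$ and $\|x_j-u_j\|\ge1/4$. Move $x_j$ toward $u_j$ at unit speed. If $\|x_j\|\le3$, then $\phi_j$ increases at rate at least $3/8$. Otherwise, $H((\|x_j\|-2)_+)$ decreases at rate at least $(\|x_j\|-1)/(\|x_j\|+1)\ge1/2$.

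In every case the gradient norm is bounded below by a universal constant. ∎

**Proof of Theorem 3.** *Parameters.* For a small constant $c_1$, set
$$\theta=c_1\alpha_*,\qquad r=\max\{\theta,1/\ell\},\qquad K=\lfloor1/(\theta r)\rfloor .$$
Since $\max\{\alpha_*^4,\alpha_*^3/\ell\}=\kappa^2$, we have $c_1^4\kappa^2\le\theta^3r\le c_1^3\kappa^2$. It follows that
$$\max\Big\{\frac1\theta,\ \frac{\theta^2}{c_1^3\kappa^2}\Big\}\le\frac1{\theta r}\le\min\Big\{\frac1{\theta^2},\ \frac1{c_1^2\kappa}\Big\}.$$
Also $\theta\ge c_1\kappa^{2/3}\ge\delta$ if $\kappa_0\le c_1^3$. So the hypotheses of Proposition 1 hold when $c_1$ is small. The construction uses $K(n+1)\le C\kappa^{-1}\log M$ coordinates, and the objectives ignore any others.

*Local objectives.* Draw the tables of Definition 2.

- A client in $\mathcal G_0$ takes as $f_m$ the function (7) with $p=0$, and with $s$ equal to its signs times $M/|\mathcal G_0|$.
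- A client in $\mathcal G_i$, for $i\in\{1,2\}$, takes $s=0$, and takes $p$ equal to its pointers times $M/(\theta|\mathcal G_i|)$. It sets $p$ to zero at the levels it does not hold.

By Lemma 6 and $\sqrt K\le1/\theta$, each $\nabla f_m$ is bounded by $C/\theta$ and is $(C/\theta)$-Lipschitz. This holds for every possible table.

*The average.* Since (7) is affine in its coefficients, the average of the $f_m$ is $\bar f=f_{\bar s,\bar p}$, where $(\bar s,\bar p)$ are the averaged coefficients. Because $V=-V$, their mean given the path is $(s^\star,p^\star)$.

Given the path, the clients' coefficients are independent. Apply Hoeffding's inequality for scalars and for vectors, with a union bound over the at most $2KN$ entries. With probability at least $0.9$,
$$\sqrt K\,|\bar s-s^\star|+|\bar p-p^\star|\le\frac C\theta\sqrt{\frac{\log(KN)}M}\le\min\Big\{1,\frac{c_0}{2C_0}\Big\}.$$
The last step uses $\theta\ge M^{-1/3}$, $\log(KN)=O(\log M)$, and the fact that $M$ is large.

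On this event, Lemma 6 shows that $\nabla\bar f$ is $C$-Lipschitz and that $\bar f(0)-\inf\bar f\le CK$. It also shows that $\|\nabla\bar f\|\ge c_0/2$ wherever $\|x_K-u_K\|\ge1/2$.

*Scaling.* For a large constant $C_1$, put
$$F_m(w)=\frac{\theta r}{C_1}\,f_m(w/r).$$
For every table, $\|\nabla F_m\|\le1$, and $\nabla F_m$ is Lipschitz with constant at most $1/r\le\ell$. All these objectives are admissible, so the protocol is $\epsilon$-private with respect to the tables.

On the event above, $\nabla F$ is Lipschitz with constant at most $\theta/r\le1$, and $F(0)-\inf F\le\theta rK\le1$. So Assumptions 1–3 hold.

*Conclusion.* Given $\hat w$, guess the element of $V$ nearest to the block $x_K$ of $\hat w/r$. Under the adversary of Proposition 1, this guess is wrong with probability at least $0.9$. A wrong guess implies $\|x_K-u_K\|\ge1/2$.

Thus, with probability at least $0.8$, the assumptions hold and
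$$\|\nabla F(\hat w)\|\ge\frac{c_0\theta}{2C_1}=c\,\alpha_* .$$
By averaging, we can fix the path, the sets $S_j$ and the tables so that the assumptions hold and this inequality still has probability at least $0.8$. ∎
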